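# The Sample–Memory Tradeoff for Reducing PAC Learning to Mistake-Bounded Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online learner that makes at most $M$ mistakes can be turned into an $(\varepsilon,\delta)$-PAC learner that uses $O(\frac1\varepsilon(M+\log\frac1\delta))$ samples. The known ways of doing so store many hypotheses or many samples. Gretta and Price [GP23] proved that one stored hypothesis is enough when $\delta>M^{-O(1)}$, but their bound grows to $M^2/\varepsilon$ at $\delta=e^{-M}$.

We determine the sample complexity for every amount of memory. With $s$ stored hypotheses, the best black-box reduction uses
$$\Theta\left(\frac1\varepsilon\left(M+\Big(1+\frac{\log^2M}{s}\Big)\log\frac1\delta\right)\right)$$
samples. In particular, one hypothesis gives the optimal sample complexity for all $\delta\ge e^{-M/\log^2M}$, and $O(\log^2M)$ hypotheses give it for every $\delta$.

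## 1 Introduction

A mistake-bounded learner [Lit87] predicts labels one at a time, and errs at most $M$ times on any sequence labeled by the target. A PAC learner [Val84] receives independent labeled samples, and must return a hypothesis of error at most $\varepsilon$ with probability $1-\delta$. Every learner of the first kind yields one of the second kind. This paper concerns the memory needed for the conversion.

Littlestone's reduction [Lit89] saves all the hypotheses of the online learner and compares them on fresh data. It uses the optimal $O(\frac1\varepsilon(M+\log\frac1\delta))$ samples, but needs about $M$ times the memory of the learner.

The LongSurvivor reduction [KLPV87; Ang88] keeps only the current hypothesis, and stops after a long run of correct predictions. Gretta and Price [GP23] showed that its sample complexity is
$$\Theta\left(\frac M\varepsilon\cdot\frac{\log\frac M\delta}{\log(M/\log\frac1\delta)}\right).\tag{1.1}$$
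This is optimal for polynomially small $\delta$. For smaller $\delta$, the parameters $M$ and $\log\frac1\delta$ essentially multiply. Their analysis is tight, so further progress requires a different algorithm.

**Our Results.** We first change the stopping rule so that a hypothesis earns an allowance of mistakes as it ages. The resulting algorithm still stores only the current hypothesis and a constant number of counters.

---

**Algorithm 1** TolerantSurvivor

Set $J=\lceil\log_2(M+1)\rceil$, $n_0=\lceil\frac8\varepsilon(1+\frac1M\log\frac1\delta)\rceil$ and $\theta_0=0$. For $1\le j\le J$, set
$$n_j=2^jn_0,\qquad \gamma_j=\tfrac1{12}\big(\tfrac1J+(\tfrac56)^j\big),\qquad \theta_j=\theta_{j-1}+\gamma_j\varepsilon .$$

1. Let $h$ be the learner's initial hypothesis.
2. In rounds $j=0,1,\dots,J$, test $h$ on $n_j$ fresh samples. As soon as $h$ has made more than $\theta_jn_j$ mistakes in round $j$, update the learner on the current sample and restart step 2 with the new hypothesis.
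3. Return $h$ once it has passed all the rounds.

---

**Theorem 1.1.** *For any $M$-mistake-bounded learner, with probability $1-2\delta$,* TolerantSurvivor *returns a hypothesis of error at most $\varepsilon$ after $O(\frac1\varepsilon(M+\log^2M\log\frac1\delta))$ samples. Its expected number of samples is $O(\frac1\varepsilon(M+\log\frac1\delta))$.*

Up to constants, this is never larger than (1.1). At $\delta=e^{-\sqrt M}$ it replaces $\frac{M^{3/2}}{\varepsilon\log M}$ by $\frac M\varepsilon$. At $\delta=e^{-M}$ it replaces $\frac{M^2}\varepsilon$ by $\frac{M\log^2M}\varepsilon$.

Our main result is that additional memory removes the remaining overhead.

**Theorem 1.2.** *For every integer $s\ge1$, there is a reduction that stores at most $s$ hypotheses and one sample, uses*
$$O\left(\frac1\varepsilon\left(M+\Big(1+\frac{\log^2M}{s}\Big)\log\frac1\delta\right)\right)$$
*samples, and with probability $1-\delta$ returns one of the learner's hypotheses with error at most $\varepsilon$. Its other memory consists of $O(s^4)$ counters of $O(\log(\frac M\varepsilon\log\frac1\delta))$ bits each.*

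This tradeoff is tight for every $s$. The lower bound also covers reductions that store samples, restart the learner, or combine their hypotheses by a vote.

**Theorem 1.3.** *Let $\varepsilon\le\frac18$ and $\delta\le\frac1{100}$. Every black-box reduction that stores at most $s$ hypotheses and $s$ samples, as defined in Section 2, needs*
$$\Omega\left(\frac1\varepsilon\left(M+\Big(1+\frac{\log^2M}{s}\Big)\log\frac1\delta\right)\right)$$
*samples to be an $(\varepsilon,\delta)$-PAC learner for all $M$-mistake-bounded learners.*

| Algorithm | Sample complexity | Hypotheses stored | Samples stored |
|---|---|---|---|
| [Lit89; SG95] | $\frac1\varepsilon(M+\log\frac1\delta)$ | $M$ | 1 |
| [BHMZ20; HK21] | $\frac1\varepsilon(M+\log\frac1\delta)$ | 1 | $\frac1\varepsilon(M+\log\frac1\delta)$ |
| LongSurvivor [GP23] | (1.1) | 1 | 1 |
| Theorem 1.1 | $\frac1\varepsilon(M+\log^2M\log\frac1\delta)$ | 1 | 1 |
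| Theorem 1.2 with (2.1) | $\frac1\varepsilon(M+\log\frac1\delta)$ | $\log^2\min(M,\log\frac1\delta)$ | 1 |

Table 1: Costs of the reductions, with constant factors omitted.

**1.1 Related Work.** Schuurmans and Greiner [SG95] test the learner's hypotheses sequentially, but may have all of them under test at once. The reduction of [BHMZ20; HK21] holds one hypothesis, but makes repeated passes over a stored data set.

The closest techniques come from the problem of finding a biased coin in an unlimited random supply. Grossman and Moshkovitz [GM16] introduced doubling tests with moving thresholds for that problem. Gong and Sellke [GS23] gave a supermartingale analysis, and proved that the optimal fixed budget is $\Theta(\log\frac1\delta\,(\log\log\frac1\delta)^2)$ for a constant gap.

Algorithm 1 adapts their thresholds to an adaptively generated sequence of hypotheses. The extra geometric term in $\gamma_j$ keeps the cost linear in $M$. Our lower bound builds on Gong and Sellke's idea of coins whose apparent quality slowly deteriorates.

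Assadi and Wang [AW20] study the selection of a coin from a stream with limited memory. In these coin problems, a sample is one flip of one coin. Theorem 1.2 instead evaluates $s$ hypotheses on each sample, and it must gain a factor of $s$ although their errors may be arbitrarily correlated. For large $s$ we use the merge-and-reduce framework of [CM96], also used for distribution compression in [SDM22], with a halving rule designed for this purpose.

## 2 Notation

Throughout, $M\ge1$, $\varepsilon\le\frac18$ and $\delta\le\frac1{100}$. Logarithms are natural unless marked. Inside asymptotic bounds, $\log x$ means $\max(1,\log x)$. We write $f\lesssim g$ for $f=O(g)$ with a universal constant. Set
$$L=\log\tfrac1\delta,\qquad m=\min(M,L).$$
For all $s\ge1$,
$$M+\frac{L\log^2M}{s}\lesssim M+\frac{L\log^2m}{s}.\tag{2.1}$$
Indeed, $\log M\le2\log m$ if $M\le L^2$, and $L\log^2M\lesssim M$ otherwise.

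The target is $h^*$, the distribution is $\mathcal D$, and the error of $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne h^*(x)]$. For a function $f$, $\mathbb Ef$ is its mean under $\mathcal D$.

The learner is deterministic. As usual [Lit87], we may assume it changes state only on mistakes, and we identify a hypothesis with the state that defines it. After $M$ mistakes, the hypothesis has error zero.

We use two standard inequalities. First, suppose that $\mathbb E[e^{X_i}\mid\text{past}]\le e^{a_i}$ for constants $a_i$. Markov's inequality gives
$$\Pr\Big[\sum_i X_i>\sum_i a_i+t\Big]\le e^{-t}.\tag{2.2}$$
For independent $X_i\in[0,1]$, we may take $a_i=2\mathbb EX_i$.

Second, let $\hat p$ be the average of $r$ i.i.d. variables in $[0,1]$ with mean $p$, and let $0<a\le\theta$. The Chernoff bounds give
$$\Pr[\hat p\le\theta-a]\le e^{-ra^2/(2\theta)}\ \text{ if }p\ge\theta,\qquad \Pr[\hat p\ge\theta+a]\le e^{-ra^2/(3\theta)}\ \text{ if }p\le\theta.\tag{2.3}$$

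For Theorem 1.3, a *black-box reduction* is a randomized algorithm with $s$ registers for states of the learner and $s$ registers for labeled samples. It can:

- draw a sample into a register, load the initial state, or copy a register;
- obtain the prediction of a stored state on a stored sample;
- update a stored state on a stored sample.

It knows $M,\varepsilon,\delta$ and the domain. It sees the samples and predictions, but cannot inspect states. Its time and other memory are unlimited, and its sample budget depends only on $M,\varepsilon,\delta,s$. It outputs a classifier $x\mapsto G(x,h_1(x),\dots,h_s(x))$, where the $h_i$ are its stored hypotheses and $G$ is any function it chooses.

## 3 Proof overview

**One hypothesis.** A hypothesis rejected in round $j$ passed round $j-1$, so it looked different in two consecutive tests. Whatever its true error, this has probability $e^{-\Omega(\varepsilon n_j/J^2)}$. Wasting samples is therefore exponentially unlikely, at rate $\varepsilon/J^2$.

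**Up to $\log m$ hypotheses.** We extract $\Theta(m)$ candidates of small average error and run a knockout tournament, with all levels testing on the same samples. We round the scores to about $s$ ranks and keep at most one candidate per rank. If the tournament fails, the scores must have drifted across every rank boundary. Drifts at different time scales are almost orthogonal, whatever the correlations between the hypotheses. This gives the factor of $s$.

**Up to $\log^2m$ hypotheses.** Each node of the tournament now receives $2k$ candidates and keeps $k$. We choose them to keep an empirical variance bound small. A stopping argument controls the rare points on which the choices at many levels go wrong together.

## 4 Analysis

### 4.1 One hypothesis

Note that $\theta_J\le\varepsilon/2$. Let $c=1/1152$ and $\lambda=c/J^2$.

**Lemma 4.1.** *Run step 2 of Algorithm 1 on any fixed hypothesis. Let $X=\varepsilon n_j$ if it is rejected in round $j\ge1$, and let $X=0$ otherwise. Then $\mathbb Ee^{\lambda X}\le\exp(O(\lambda\varepsilon n_0))$.*

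*Proof.* Fix $j\ge1$, and use (2.3) with $\theta=(\theta_{j-1}+\theta_j)/2$ and $a=\gamma_j\varepsilon/2$. If the error is at least $\theta$, this bounds the chance of passing round $j-1$. Otherwise it bounds the chance of failing round $j$. In both cases,
$$\Pr[X=\varepsilon n_j]\le e^{-\varepsilon n_j\gamma_j^2/8}\le\exp\big(-\lambda\varepsilon n_j-c(\tfrac43)^j\big),$$
where we used $144\gamma_j^2\ge J^{-2}+(25/36)^j$ and $\varepsilon n_j\ge2^j$. Since $e^z-1\le ze^z$,
$$\mathbb Ee^{\lambda X}-1\le\lambda\varepsilon n_0\sum_{j\ge1}2^je^{-c(4/3)^j}\lesssim\lambda\varepsilon n_0.\qquad\square$$

*Proof of Theorem 1.1.* The algorithm tests at most $M+1$ hypotheses, and $n_J\ge8(M+L)/\varepsilon$. By (2.3), a hypothesis of error above $\varepsilon$ passes round $J$ with probability at most $e^{-M-L}\le\delta/(M+1)$. So the output is accurate with probability $1-\delta$.

Let $X_i$ be the variable of Lemma 4.1 for the $i$th hypothesis, or zero if that hypothesis is never reached. The number of samples is at most
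$$Mn_0+2n_J+\frac2\varepsilon\sum_{i\le M}X_i.$$
Each test uses fresh samples, so Lemma 4.1 holds conditionally on the past. By (2.2), for every $t\ge0$, this number is $O(\frac1\varepsilon(M+L+J^2t))$ with probability $1-e^{-t}$. Taking $t=L$ gives the first claim. Integrating over $t$ gives the second, since $J^2\lesssim M$. $\square$

### 4.2 A stream of candidates

A *candidate* is either a hypothesis or a blank. We identify it with a loss function $g$. A hypothesis $h$ has $g(x)=\mathbf 1[h(x)\ne h^*(x)]$, and a blank has $g\equiv\varepsilon$. Thus any candidate with $\mathbb Eg<\varepsilon$ is an acceptable output.

Let $n$ be the least power of two with $n\ge1200m$. Note that $n\lesssim L$.

**Lemma 4.2.** *Using $O((M+L)/\varepsilon)$ samples, we can produce $n$ candidates one at a time so that, with probability $1-2\delta$, their average $\bar g$ satisfies $\mathbb E\bar g\le\varepsilon/200$. Only the learner's state and the next candidate are stored.*

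*Proof.* To produce a candidate, continue running the learner for $q=\lceil M/m\rceil$ pieces of $\ell=\lceil400(1+L/n)/\varepsilon\rceil$ samples each. Choose one of these pieces uniformly in advance. If the learner makes no mistake in that piece, return its hypothesis there. Otherwise return a blank. The total number of samples is $nq\ell\lesssim(M+L)/\varepsilon$.

If $M\le L$, there are at most $M=m$ blanks. Otherwise, condition on the samples. The blanks then occur independently, with expected number at most $M/q\le m$. By (2.2), there are at most $2m+L=3m$ of them with probability $1-\delta$. Their total mean loss is then at most $n\varepsilon/400$.

Now condition instead on the chosen pieces. Let $p_i$ be the learner's error at the start of the $i$th chosen piece. Let $X_i=\ell p_i$ if that piece has no mistake, and $X_i=0$ otherwise. Given the past,
$$\mathbb Ee^{X_i}\le1+(1-p_i)^\ell e^{\ell p_i}\le2.$$
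By (2.2), with probability $1-\delta$ the non-blank candidates have total error at most $(n+L)/\ell\le n\varepsilon/400$. $\square$

We test the candidates on separate samples. In Sections 4.3 and 4.4 we may therefore regard them as fixed functions with $\mathbb E\bar g\le\varepsilon/200$.

**The schedule.** Both algorithms use a complete binary tree of some depth $D$, a block length $b$, and test samples $x_0,\dots,x_{3N-1}$, where $N=2^Db$. The nodes at level $j$ are $(j,i)$ for $0\le i<2^{D-j}$, and the leaves are at level $0$. The children of $(j,i)$ are $(j-1,2i)$ and $(j-1,2i+1)$. The *window* of $v=(j,i)$ is the set of integer times
$$W_v=\big[(i+2)2^jb,\ (i+3)2^jb\big).$$

In units of $b$, windows are dyadic intervals. Any two are nested or disjoint, and each time lies in at most one window per level. The windows of the children of $v$ are the two halves of the interval of length $|W_v|$ just before $W_v$.

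### 4.3 A pruned tournament

Take $D=\log_2n$, an integer $1\le R\le D$, and $\eta=\varepsilon/18$. Each stored candidate occupies a node and has a *rank*, initially zero. For a candidate at a level-$j$ node $v$, let $Z_v$ be its total loss on the samples of $W_v$, and set
$$y_v=(1+1/D)^{-j}\,Z_v/|W_v|.$$

At every time $t\le3N$ divisible by $b$, before drawing any further sample, do the following.

1. For each occupied node $v$ whose window has just ended, raise the rank $r$ of its candidate as little as possible so that $y_v\le\eta(1+j/D+r/R)$. Here $j$ is the level of $v$, and ranks are integers.
2. Delete every candidate whose rank is at least $R$, or at least the rank of an older stored candidate.
3. For each non-leaf $v$ whose window starts now, move the candidate of smallest rank at its children, if there is one, to $v$. Delete the other, if present.
4. If the window of a leaf starts now, place the next candidate there.

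Output the candidate at the root if it survives. After step 2 the stored ranks are distinct. So at most $R+2$ hypotheses are ever stored, counting the learner's state.

We first bound how far the scores can drift. A *pattern* consists of a chosen child $v'$ for each non-leaf $v$, together with a set $S$ of non-leaves. Following the chosen children down to a leaf assigns a candidate $g_v$ to every node. For a pattern, write $Z_v=\sum_{t\in W_v}g_v(x_t)$.

**Lemma 4.3.** *With probability $1-\delta$, every pattern satisfies*
$$\sum_{v\in S}\big(Z_v-2(1+1/D)Z_{v'}\big)\lesssim DL.$$

*Proof.* Fix a pattern, and let $\phi_v=\mathbf 1_{W_v}-2\cdot\mathbf 1_{W_{v'}}$, a function of time. We claim that for all real $a_v$,
$$\sum_t\Big(\sum_{v\in S}a_v\phi_v(t)\Big)^2\lesssim\sum_{v\in S}a_v^2|W_v|.\tag{4.1}$$

The function $\phi_u$ sums to zero. It is supported in the interval $I_u$ of length $2|W_u|$ that ends where $W_u$ ends. Suppose that the level of $u$ is $d\ge0$ less than that of $v$. Then $\langle\phi_u,\phi_v\rangle=0$ unless $\phi_v$ is nonconstant on $I_u$. Since $\phi_v$ changes value at most four times, this leaves at most eight nodes $u$ for each $v$ and $d$. For each $u$ and $d$, at most three intervals $I_v$ meet $I_u$. For the remaining pairs,
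$$|a_ua_v\langle\phi_u,\phi_v\rangle|\le4|a_ua_v||W_u|\le2\cdot2^{-d/2}\big(a_u^2|W_u|+a_v^2|W_v|\big).$$
Summing over pairs and over $d$ proves (4.1).

Since $g_v=g_{v'}$, the sum in the lemma equals $\sum_tF_t(x_t)$, where
$$F_t(x)=\sum_{v\in S}g_v(x)\Big(\phi_v(t)-\frac2D\mathbf 1_{W_{v'}}(t)\Big).$$
Let $V=\sum_{v\in S}|W_v|\,\mathbb Eg_v$. Then $|F_t|\le4D$ and $\sum_t\mathbb EF_t=-V/D$.

We also have $\sum_t\mathbb EF_t^2\lesssim V$. For the terms involving $\phi_v$, apply (4.1) with $a_v=g_v(x)\in[0,1]$. For the other terms, apply Cauchy–Schwarz, noting that at most $D$ of them are nonzero at each time.

Take $\lambda=c'/D$ for a sufficiently small constant $c'$. Using $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\exp\Big(\lambda\sum_tF_t(x_t)\Big)\le\exp\big(-\lambda V/D+O(\lambda^2V)\big)\le1.$$
There are at most $4^n$ patterns. With probability $1-\delta$, all their sums are therefore at most $(L+n\log4)/\lambda\lesssim DL$. $\square$

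**Lemma 4.4.** *For a suitable $N=O(D^2L/(R\varepsilon))$, the pruned tournament outputs a candidate with $\mathbb Eg<\varepsilon$ with probability $1-3\delta$.*

*Proof.* Let $N$ be a sufficiently large constant times $D^2L/(R\varepsilon)$, rounded up to a multiple of $n$. In particular, $N\varepsilon\ge100L$.

An output candidate has average loss at most $3e\eta<\varepsilon/2$ in the root's window. That window consists of $N$ samples drawn after the candidate reaches the root. By (2.3), the chance of an output with $\mathbb Eg\ge\varepsilon$ is at most $\delta$. It remains to show that there is an output.

Call a leaf $v$ *good* if $y_v\le\eta$. Every leaf is tested. By (2.2), with probability $1-\delta$ the total loss at the leaves is at most $N\varepsilon/100+L\le N\varepsilon/50$. In that case at least $n/2$ leaves are good. Assume this event and that of Lemma 4.3, and suppose that there is no output.

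Fix $r\in\{0,\dots,R-1\}$. A non-leaf *crosses* $r$ if step 1 at that node raises a rank from at most $r$ to more than $r$. We claim that
$$\sum_{v\text{ crosses }r}|W_v|\ge N/6.\tag{4.2}$$

Let $(0,i)$ be a good leaf. Just after step 1 at time $(i+3)b$, its candidate has rank zero. Call the oldest stored candidate of rank at most $r$ the *leader*, and let $u$ be its node. Some leaf in the subtree of $u$ has index at most $i$.

Ranks never decrease, so step 2 cannot delete the leader while its rank is at most $r$. Step 3 either moves it to the parent, or moves there a sibling's candidate of smaller rank. In the second case that candidate becomes the leader, because no other candidate from the parent's subtree is still stored. Thus the leader climbs through the ancestors of $u$ until its rank exceeds $r$.

This must happen, since there is no output. It happens after time $(i+3)b$, at a non-leaf $(j,i')$ that is $u$ or an ancestor of $u$. Hence
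$$i'2^j\le i<(i'+3)2^j.$$
A crossing node at level $j$ therefore accounts for at most $3\cdot2^j$ good leaves, which proves (4.2).

Now suppose that a rank rises by $a\ge1$ at a non-leaf $v$, and that the candidate came from the child $v'$. By the minimality in step 1,
$$y_v-y_{v'}>\eta\Big(\frac1D+\frac{a-1}R\Big)\ge\frac{\eta a}D.$$
It follows that $Z_v-2(1+1/D)Z_{v'}\ge\eta a|W_v|/D$. The node $v$ crosses at most $a$ values of $r$.

Let $S$ be the set of non-leaves at which a rank rises. Extend the moves made in step 3 arbitrarily to a pattern. Summing (4.2) over $r$ gives
$$\sum_{v\in S}\big(Z_v-2(1+1/D)Z_{v'}\big)\ge\frac{\eta RN}{6D}.$$
For our choice of $N$, this contradicts Lemma 4.3. $\square$

### 4.4 Balanced halving

Let $k\le\log_2n$ be a power of two, and take $D=\log_2(n/k)$. Then $D\ge k/2$.

Each leaf receives a list of $k$ candidates at the start of its window. During $W_v$, a non-leaf $v$ holds its children's lists $(f_1,\dots,f_k)$ and $(f'_1,\dots,f'_k)$. When $W_v$ ends, it chooses signs $\sigma_{v,1},\dots,\sigma_{v,k}$. It keeps $f_a$ if $\sigma_{v,a}=1$, and $f'_a$ otherwise.

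Each level holds at most one active node and one waiting list. So at most $3k(D+1)+1\le4k\log_2n$ hypotheses are stored. There are fewer than $n$ signs in total.

**The potential.** Let $\mu_v$ be the average of the $k$ losses kept by $v$. For a non-leaf, let $\nu_v$ be the average of the $2k$ losses it receives. Set $\alpha_j=2-j/D$. For a non-leaf $v$ at level $j$, define the following functions of $x$:
$$Y_v=\frac{\alpha_j}{2k}\sum_{a=1}^k\sigma_{v,a}(f_a-f'_a),\qquad \Delta_v=\alpha_j\mu_v-\alpha_{j-1}\nu_v=Y_v-\frac{\nu_v}D.$$
All sums of $Y_v$, $\Delta_v$ or $\nu_v$ below range over non-leaves.

Let $D'$ be the least power of two with $D'\ge D$. For $0\le r\le\log_2D'$, let $\mathcal I_r$ be the partition of $\{1,\dots,D'\}$ into $2^r$ equal intervals. Let $Y_{t,I}$ be the sum of $Y_v$ over the nodes with $t\in W_v$ and level in $I$. Set $B=\lceil CD/k\rceil$, for a large constant $C\ge12$, and define
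$$F_t=\sum_{v:\,t\in W_v}\Delta_v,\qquad Q_t=\Big(\frac{13}B\Big)^4\sum_r\Big(\frac32\Big)^r\sum_{I\in\mathcal I_r}Y_{t,I}^4,\qquad P_t=F_t+\frac{F_t^2}{4B}+4BQ_t.$$

**Choosing the signs.** We use the method of conditional expectations. When $x_t$ arrives, the lists held by all nodes with $t\in W_v$ are known. So $P_t(x_t)$ is a known polynomial of degree at most four in the undecided signs of those nodes. Make it multilinear using $\sigma^2=1$, add it to a running polynomial $\Phi$, and discard $x_t$.

When a window ends, substitute its signs into $\Phi$ one at a time. Choose each sign opposite to its current linear coefficient, breaking ties arbitrarily. These substitutions never increase the constant term of $\Phi$. At all times, $\Phi$ has $O((kD)^4)$ coefficients.

**Lemma 4.5.** *The chosen signs always satisfy $\sum_tP_t(x_t)\le0$.*

*Proof.* It suffices to show that every polynomial added to $\Phi$ has nonpositive constant term. This term is its mean $\mathbb E_\sigma$ over independent uniform signs. Evaluate all functions at $x_t$, and let
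$$u=\frac1D\sum_{v:\,t\in W_v}\nu_v\in[0,1].$$
Since $(f_a-f'_a)^2\le f_a+f'_a$, we have $\mathbb E_\sigma Y_v^2\le2\nu_v/k\le2/k$. Hence
$$\mathbb E_\sigma F_t=-u,\qquad\mathbb E_\sigma F_t^2\le u+2Du/k.$$

Each $Y_{t,I}$ is a linear form in independent signs, so $\mathbb E_\sigma Y_{t,I}^4\le3(\mathbb E_\sigma Y_{t,I}^2)^2$. Intervals in $\mathcal I_r$ have length at most $2D/2^r$. Therefore
$$\sum_{I\in\mathcal I_r}\mathbb E_\sigma Y_{t,I}^4\le3\cdot\frac{4D}{2^rk}\cdot\frac{2Du}k.$$
Summing over $r$ gives $\mathbb E_\sigma Q_t\lesssim u(D/k)^2/B^4$. Since $D/k\ge\frac12$, for large $C$ we obtain
$$\mathbb E_\sigma P_t\le u\left(-1+\frac{1+2D/k}{4B}+O\Big(\frac{(D/k)^2}{B^3}\Big)\right)\le0.\qquad\square$$

To apply concentration, we need to replace $F_t$ by a function bounded above by $O(B)$. Fix any assignment of all the signs. Say that $t$ *overflows at* $x$ if some non-leaf $v$ with $t\in W_v$ has
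$$\sum_{w:\,W_w\supseteq W_v}\Delta_w(x)>B.\tag{4.3}$$
Let $\psi_t(x)=2B$ if $t$ overflows at $x$, and $\psi_t(x)=F_t(x)$ otherwise. Then $\psi_t\le2B$.

**Lemma 4.6.** *For every assignment of the signs, the following hold pointwise:*
$$N(\mu_{\rm root}-2\bar g)\le\sum_t\psi_t,\qquad\quad\psi_t+\frac{\psi_t^2}{4B}\le P_t.$$

*Proof.* Fix $x$. For a level-$j$ node $v$, let $A_v=\alpha_j|W_v|\mu_v\in[0,2|W_v|]$. If $v$ has children $v_0,v_1$, then $|W_v|\Delta_v=A_v-A_{v_0}-A_{v_1}$. Telescoping gives
$$\sum_tF_t=N(\mu_{\rm root}-2\bar g).$$

The overflowing times are the disjoint union of the maximal windows satisfying (4.3). Let $W$ be such a window, at level $j$. For the first inequality, it suffices to show that $\sum_{t\in W}F_t\le2B|W|$.

By maximality, the nodes whose windows strictly contain $W$ contribute at most $B|W|$ to this sum. The other nodes contribute
$$\sum_{v:\,W_v\subseteq W}(A_v-A_{v_0}-A_{v_1}),$$
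where $v$ ranges over non-leaves. The term $A_v$ cancels whenever $v$ has a parent whose window lies in $W$. This fails only when $W_v=W$, or when $W_v$ is one of the last two dyadic intervals of its level in $W$. So the contribution is at most
$$2\Big(|W|+2\sum_{j'<j}2^{j'}b\Big)\le6|W|\le B|W|.$$
This proves the first inequality.

The second is immediate if $t$ does not overflow. Suppose that it does. Since $\Delta_v\le Y_v$, some suffix $I^*$ of $\{1,\dots,D'\}$ has $Y_{t,I^*}>B$. A suffix is a disjoint union of at most one interval from each $\mathcal I_r$, and $\sum_{r\ge0}2^{-r/8}<13$. Hence some $r$ and $I\in\mathcal I_r$ have $Y_{t,I}>2^{-r/8}B/13$.

Since $\frac32\ge\sqrt2$, this gives $Q_t\ge1$. Also $F_t+F_t^2/(4B)\ge-B$. Thus $P_t\ge3B=\psi_t+\psi_t^2/(4B)$. $\square$

**Lemma 4.7.** *With $O(DL/(k\varepsilon))$ test samples, balanced halving followed by a final comparison finds a candidate with $\mathbb Eg<\varepsilon$ with probability $1-2\delta$.*

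*Proof.* For a fixed assignment of the signs, the functions $\psi_t$ do not depend on the test samples. The inequality $e^{-z-z^2}\le1-z$ holds for all $z\le\frac12$. Applied to $z=\psi_t/(4B)$, it gives
$$\mathbb E\exp\Big(-\frac{\psi_t}{4B}-\frac{\psi_t^2}{16B^2}\Big)\le\exp\Big(-\frac{\mathbb E\psi_t}{4B}\Big).$$
Use (2.2) and a union bound over the at most $2^n$ assignments. With probability $1-\delta$, every assignment satisfies
$$\sum_t\mathbb E\psi_t\le\sum_t\Big(\psi_t(x_t)+\frac{\psi_t(x_t)^2}{4B}\Big)+4B(L+n).$$
For the chosen signs, Lemmas 4.5 and 4.6 now give
$$\mathbb E\mu_{\rm root}\le2\mathbb E\bar g+\frac{4B(L+n)}N\le\frac\varepsilon4,$$
for a suitable $N=O(BL/\varepsilon)$.

So some candidate at the root has mean loss at most $\varepsilon/4$. Test all $k$ of them on $\lceil12(L+\log k)/\varepsilon\rceil=O(L/\varepsilon)$ fresh samples, and return the best. By (2.3), with probability $1-\delta$ that candidate has average loss below $\varepsilon/2$, and every candidate with $\mathbb Eg\ge\varepsilon$ has average loss above $\varepsilon/2$. $\square$

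*Proof of Theorem 1.2.* We choose the algorithm according to $s$.

- If $s\le2$, use Algorithm 1, stopped at the sample bound of Theorem 1.1.
- If $3\le s<4\log_2n$, use Lemmas 4.2 and 4.4 with $R=\min(s-2,\log_2n)\ge s/4$.
- If $s\ge4\log_2n$, use Lemmas 4.2 and 4.7. Take $k$ to be the largest power of two not exceeding $\min(\log_2n,\ s/(4\log_2n))$.

In each case at most $s$ hypotheses are stored, and the sample bound follows from $\log n\lesssim\log M$. The failure probability is at most $5\delta$, so we replace $\delta$ by $\delta/5$.

For the counters, first round $\varepsilon$ down to a power of two. The coefficients of $\Phi$ then have a common denominator polynomial in $D/\varepsilon$, and magnitude at most $N\cdot\mathrm{poly}(D)$. The other counters hold times, indices, ranks and total losses. All fit in the stated number of bits. $\square$

## 5 Lower bound

We construct a learner whose hypotheses behave like coins. With probability much larger than $\delta$, every coin will look perfect at first, and will worsen slowly as it is tested.

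*Proof of Theorem 1.3.* Consider a class of VC dimension $d$ containing two concepts that agree on one point and disagree on another. PAC learning it requires $\Omega((d+L)/\varepsilon)$ samples [BEHW89; EHKV89]. The Boolean functions on $\{0,\dots,M\}$ that vanish at $0$ form such a class with $d=M$, and memorization learns them with $M$ mistakes. This gives the bound $\Omega((M+L)/\varepsilon)$.

Let $K=\lfloor\frac12\log_2m\rfloor$. By (2.1), it remains to prove a bound of $\Omega(LK^2/(s\varepsilon))$. We may assume that $m$ exceeds a large constant and that $s\le K^2/8$, since otherwise the first bound suffices. For a small constant $\kappa>0$, set
$$b_0=K^2\Big\lfloor\frac{\kappa L}{s2^K}\Big\rfloor,\qquad b_j=2^jb_0,\qquad T=\sum_{j=0}^{K-1}b_j.$$
For large $m$, we have $\kappa LK^2/(4s)\le T\le\kappa LK^2/s$. We show that a reduction using at most $T/(8\varepsilon)$ samples fails with probability greater than $\delta$.

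**The biases.** For $0\le j<K$, let
$$q_j=\begin{cases}2j^2/K^2&j\le K/2,\\ 1-2(K-j)^2/K^2&j>K/2.\end{cases}$$
Let $j\ge1$ and $0\le i\le j$, and write $d=j-i$ and $a=\min(j,K-j)\ge1$. Then $q_j-q_i\le4d(a+d)/K^2$ and $q_j(1-q_j)\ge a^2/K^2$. The relative entropy between the corresponding Bernoulli distributions therefore satisfies
$$\mathrm{KL}(q_i\|q_j)\le\frac{(q_j-q_i)^2}{q_j(1-q_j)}\le\frac{16d^2(d+1)^2}{K^2}.$$
Summing with weights $b_i=2^{-d}b_j$ gives
$$\sum_{i\le j}b_i\,\mathrm{KL}(q_i\|q_j)\lesssim b_j/K^2.\tag{5.1}$$

**The instance.** The domain is $H\cup\{o\}$, where $H$ is a finite set much larger than $T$. The distribution puts mass $1-4\varepsilon$ on $o$ and spreads the rest uniformly over $H$. The target is $0$ at $o$, and has independent uniform binary labels on $H$.

Every point $z$ has a *coin* with an independent random bias $p_z$. The bias is $0$ with probability $1-K^{-2}$, and is otherwise uniform on $\{q_1,\dots,q_{K-1}\}$. Draw independent bits $c_z(x)\sim\mathrm{Bernoulli}(p_z)$ for all $x\in H$.

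The target and these bits are built into the learner. Its state is the list of points on which it has erred. The coin of a state is that of its last point, or that of $o$ if the list is empty. A state with $M$ points predicts $h^*$. Any other state, with coin $z$, predicts $0$ on each unlisted $x\in H$ with $c_z(x)=1$, and predicts $h^*(x)$ elsewhere. This learner makes at most $M$ mistakes on every sequence, all on distinct points of $H$.

**Counting flips.** By Markov's inequality, with probability at least $\frac12$ at most $T$ samples lie in $H$. Fix such a labeled sample sequence, and fix the reduction's random bits. The run now depends only on the bits $c_z(x)$ that the learner consults. Call the first consultation of $c_z(x)$ a *flip* of $z$. Each coin is flipped at most $T$ times.

Call a point *live* if it is $o$, is a stored sample, or owns the coin of a stored state. At most $2s+1$ points are live at once, and a point of $H$ can become live only by being drawn. To flip $c_z(x)$, both $z$ and $x$ must be live. Charge the flip to the most recent draw that made one of them live. Both are live just after that draw, so each draw in $H$ is charged at most $2(2s+1)$ times. There are thus at most $6sT$ flips in total.

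Call a coin *heavy* if it is flipped more than $b_0$ times, and *final* if it belongs to a state stored at the end. There are at most $s$ final coins. The number of heavy coins is at most
$$6s2^K\le K^2\sqrt m<M.$$

**Changing the measure.** Define an auxiliary distribution $\mathcal Q$ under which each coin reads its flips from an independent tape. The tape has blocks $0,\dots,K-1$. Block $i$ is an independent uniform string of length $b_i$ with exactly $q_ib_i$ ones. This number is an integer because $K^2$ divides $b_0$.

Under $\mathcal Q$, only heavy coins show a one. Reaching a state with $M$ points requires $M$ different coins to show a one, so no such state is reached.

Let $\tau$ be a complete transcript of flips with $\mathcal Q(\tau)>0$, and let $\tau_z$ be its sequence of flips of $z$. Under both the true distribution and $\mathcal Q$, the probability of $\tau$ is the product of the probabilities of the prefixes $\tau_z$.

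When $qb$ is an integer, it is a mode of $\mathrm{Bin}(b,q)$. Consequently,
$$\Pr[\mathrm{Bin}(b,p)=qb]\ge\frac{e^{-b\,\mathrm{KL}(q\|p)}}{b+1}.$$
Independent flips of bias $q_j$, conditioned on having the prescribed counts in blocks $0,\dots,j$, have law $\mathcal Q$ on those blocks. So if $j\ge1$ and $\tau_z$ fits in those blocks, (5.1) gives
$$\Pr[\tau_z,\ p_z=q_j]\ge\mathcal Q(\tau_z)\,K^{-3}(T+1)^{-K}e^{-O(b_j/K^2)}.\tag{5.2}$$

We treat the coins in three groups.

- For a final coin, use (5.2) with $j=K-1$. These values of $b_j$ sum to at most $sT$.
- For any other heavy coin, use (5.2) with the block $j$ of its last flip. It has at least $b_j/2$ flips, so these values of $b_j$ sum to at most $12sT$.
- Every other flipped coin shows only zeros, so $\Pr[\tau_z]\ge1-K^{-2}\ge e^{-2/K^2}$. There are at most $6sT$ such coins.

Multiplying these bounds,
$$\frac{\Pr[\tau,\text{ all final coins have bias }q_{K-1}]}{\mathcal Q(\tau)}\ge\exp\Big(-O\Big(\frac{sT}{K^2}+K^3\sqrt m\log(T+1)\Big)\Big).$$
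The first term in the exponent is $O(\kappa L)$, and the second is $O(\sqrt L\log^4L)$. For small $\kappa$ and large $m$, the ratio is thus at least $e^{-L/2}$. Now sum over $\tau$. With probability at least $e^{-L/2}$, no state with $M$ points is reached and all final coins have bias $1-2/K^2$.

**The error.** Condition on such a transcript and on such biases. This fixes the output rule $G$. At points $x\in H$ that were never drawn, the labels and the bits $c_z(x)$ are still independent.

At each such point, all final coins have $c_z(x)=1$ with probability at least $1-2s/K^2\ge\frac34$. In that case all stored hypotheses predict $0$, and $G(x,0,\dots,0)$ is wrong with probability $\frac12$. So the output errs independently at these points, each with probability at least $\frac38$. For large $H$, with probability at least $\frac12$ it errs on more than $|H|/4$ points, and hence has error above $\varepsilon$.

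The overall failure probability is at least $\frac14e^{-L/2}>\delta$. By averaging, the same holds for some fixed target and learner. $\square$

## 6 Conclusion

Theorems 1.2 and 1.3 determine, up to constant factors, the sample complexity of black-box reductions from PAC learning to mistake-bounded learning for every number of stored hypotheses. With one hypothesis, the only overhead is a factor of $\log^2M$ on the confidence term. For $\delta\le e^{-M}$, storing $\Theta(\log^2M)$ hypotheses and samples in total is necessary and sufficient to remove it. The lower bound hides the target inside the learner, so it does not apply to algorithms that exploit the structure of a known concept class.

## References

[Val84] L. G. Valiant. "A Theory of the Learnable". *Commun. ACM* 27.11, 1984.

[KLPV87] M. Kearns, M. Li, L. Pitt, and L. G. Valiant. "Recent Results on Boolean Concept Learning". *Fourth International Workshop on Machine Learning*, 1987.

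[Lit87] N. Littlestone. "Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm". *FOCS*, 1987.

[Ang88] D. Angluin. "Queries and Concept Learning". *Mach. Learn.* 2.4, 1988.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. "Learnability and the Vapnik–Chervonenkis Dimension". *J. ACM* 36.4, 1989.

[EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. G. Valiant. "A General Lower Bound on the Number of Examples Needed for Learning". *Inf. Comput.* 82.3, 1989.

[Lit89] N. Littlestone. "From On-Line to Batch Learning". *COLT*, 1989.

[SG95] D. Schuurmans and R. Greiner. "Sequential PAC Learning". *COLT*, 1995.

[CM96] B. Chazelle and J. Matoušek. "On Linear-Time Deterministic Algorithms for Optimization Problems in Fixed Dimension". *J. Algorithms* 21.3, 1996.

[GM16] O. Grossman and D. Moshkovitz. "Amplification and Derandomization Without Slowdown". *FOCS*, 2016. arXiv:1509.08123.

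[AW20] S. Assadi and C. Wang. "Exploration with Limited Memory: Streaming Algorithms for Coin Tossing, Noisy Comparisons, and Multi-Armed Bandits". *STOC*, 2020. arXiv:2004.04666.

[BHMZ20] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. "Proper Learning, Helly Number, and an Optimal SVM Bound". *COLT*, 2020.

[HK21] S. Hanneke and A. Kontorovich. "Stable Sample Compression Schemes: New Applications and an Optimal SVM Margin Bound". *ALT*, 2021.

[SDM22] A. Shetty, R. Dwivedi, and L. Mackey. "Distribution Compression in Near-linear Time". *ICLR*, 2022. arXiv:2111.07941.

[GP23] L. Gretta and E. Price. "An Improved Online Reduction from PAC Learning to Mistake-Bounded Learning". *SOSA*, 2023.

[GS23] X.-Y. Gong and M. Sellke. "Asymptotically Optimal Pure Exploration for Infinite-Armed Bandits". arXiv:2306.01995, 2023.
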